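\documentclass{ifacconf}

\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\geq0}}
\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\SNorm}[1]{\|#1\|_{\infty}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\dyr}{\dot{y}_{\mathrm{ref}}}
\newcommand{\Lip}{W^{1,\infty}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\newtheorem{definition}[thm]{Definition}

\begin{document}
\begin{frontmatter}

\title{Funnel control with input filter: a short proof from one
first-order estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the funnel controller with input filter of Dennst\"adt, Schaa
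and Berger. It applies to nonlinear multi-input, multi-output systems with
relative degree two, a positive definite gain matrix, and internal dynamics
that are bounded whenever the output is. We give a short proof of their
theorem: for admissible initial values, maximal closed-loop solutions are
global, the input is bounded, and the tracking error stays uniformly inside
the funnel. The closed loop is written as three copies of one first-order
equation, so that a single differential inequality suffices. Together with
polynomial division, the same inequality proves the extension to higher
relative degree due to Schaa and Berger.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Funnel control}, which goes back to \cite{IRS02}, keeps the tracking
error of an unknown system within a prescribed boundary by means of a gain
that is singular at this boundary; see \cite{BIR25} for a survey. If the
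relative degree is larger than one, the standard designs feed back
derivatives of the output \citep{BLR18,BIR21}. These derivatives can be
avoided by combining a filter with backstepping \citep{IRT07}, by a funnel
pre-compensator \citep{BR18,Lanza22}, or by a high-gain observer
\citep{CK19}.

For relative degree two, \cite{DSB25} showed that one first-order input
filter is enough. The proof of their main result, Theorem~4 of that paper,
uses an auxiliary initial-value problem and four invariance arguments by
contradiction. \cite{SB26} extended the result to higher relative degree.
Specialized to relative degree two, their proof is the simplest one we know
of. It consists of a Gronwall argument, a contradiction argument for the
tracking error, bounds for the filter state, the output derivative and the
derivative of the virtual input, and a second contradiction argument for the
filter error.

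The present paper derives the theorem from one differential inequality. We
observe that the closed loop is a cascade of three equations of the same
form
\begin{equation}\label{eq:Model}
    \dot p+\frac{Gp}{1-c\Norm{p}^2}=d,
\end{equation}
where $G$ is positive definite and $c\geq0$; the linear part of the loop is
the case $c=0$. Equation~\eqref{eq:Model} gains a derivative: if $d$ is
bounded, then $p$ and the gain $1/(1-c\Norm{p}^2)$ are bounded \emph{and
Lipschitz}. This conclusion is exactly what is needed to enter the next
equation of the cascade and, after the last one, to continue the solution.
No separate estimate of the filter state or of the output derivative is
required. The argument also iterates. For relative degree~$r$ there are
$2r-1$ copies of~\eqref{eq:Model}, and division with remainder replaces the
Vandermonde construction in Steps~2 and~3 of the proof by \cite{SB26}.

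The ingredients have precedents. We take the variable $\zeta$
in~\eqref{eq:Coordinates} and its equation~\eqref{eq:CascadeA} from
\cite{DSB25}; the idea of eliminating the input by means of filter states
already appears in \cite{IRT07}. We bound the three variables in the same
order as \cite{SB26}. For $c>0$, the invariance of a ball
under~\eqref{eq:Model} is the basic mechanism of funnel control
\citep{IRS02}. It is used stage by stage in \cite{BeRo14} and
\cite{BLR18,BIR21}, and a version of it is stated separately in
\citet[Lem.~3.9]{HR26}. Our contribution is the reduction of the whole
closed loop to~\eqref{eq:Model}. Like both earlier proofs, ours needs local
existence of solutions. This standard fact is quoted there and, for
completeness, proved here in the appendix.

\subsubsection{Nomenclature:}
We set $\Rp:=[0,\infty)$ and write $\langle\cdot,\cdot\rangle$ and
$\Norm{\cdot}$ for the Euclidean inner product and norm. A matrix
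$G\in\R^{m\times m}$, not necessarily symmetric, is positive definite if
$\langle z,Gz\rangle\geq\gamma\Norm{z}^2$ for some $\gamma>0$ and all
$z\in\R^m$. The spaces $\cC$, $\cC^j$, $L^\infty$, $L^\infty_{\rm loc}$ and
$W^{j,\infty}$ have their usual meaning, and $\SNorm{\cdot}$ is the
essential supremum norm. In particular, $\Lip$ consists of the bounded
Lipschitz functions on the interval at hand. It is closed under sums and
products.

\section{Problem formulation}

\subsection{System class}

As in \cite{DSB25}, the plant is
\begin{equation}\label{eq:Sys}
\begin{aligned}
    \ddot y(t)&=R_1y(t)+R_2\dot y(t)
       +f\big(\oT(y,\dot y)(t)\big)+\Gamma u(t),\\
    y|_{[0,t_0]}&=y^0\in\cC^1([0,t_0],\R^m),
\end{aligned}
\end{equation}
where $t_0\geq0$ and $u(t),y(t)\in\R^m$. For $t_0=0$, the initial condition
prescribes the two vectors $y(0)$ and $\dot y(0)$.

\begin{definition}\label{Def:Operator}
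An operator
$\oT:\cC(\Rp,\R^{2m})\to L^\infty_{\rm loc}([t_0,\infty),\R^q)$ is of class
$\cT^{2m,q}_{t_0}$ if it has the following properties.
\begin{itemize}
\item[(i)] \emph{Causality}: If $\tau\geq t_0$ and $x=\tilde x$ on
$[0,\tau]$, then $\oT(x)=\oT(\tilde x)$ on $[t_0,\tau]$.
\item[(ii)] \emph{Local Lipschitz}: For every $\tau\geq t_0$ and
$x^0\in\cC([0,\tau],\R^{2m})$, there are $\Delta,\delta,L>0$ such that
\[
    \mathop{\rm ess\,sup}_{[\tau,\tau+\Delta]}
    \Norm{\oT(x)-\oT(\tilde x)}
    \leq L\sup_{[\tau,\tau+\Delta]}\Norm{x-\tilde x}
\]
for all continuous extensions $x,\tilde x$ of $x^0$ whose distance from
$x^0(\tau)$ is less than $\delta$ on $[\tau,\tau+\Delta]$.
\item[(iii)] \emph{Bounded-input bounded-output (BIBO)}: For every $c_0>0$
there is $c_1>0$ such that $\SNorm{\oT(x_1,x_2)}\leq c_1$ for all
$x_1,x_2\in\cC(\Rp,\R^m)$ with $\SNorm{x_1}\leq c_0$.
\end{itemize}
\end{definition}

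If $x$ is continuous on $[0,\omega)$ only, then $\oT(x)$ is defined on
$[t_0,\omega)$ by causality: on each $[t_0,\tau]$ with $\tau<\omega$, it is
the image of the \emph{stopped function} $x(\min\{\cdot,\tau\})$.

\begin{definition}
We write $(f,\Gamma,\oT,R_1,R_2)\in\cN^{m,2}$ if $f\in\cC(\R^q,\R^m)$ and
$\oT\in\cT^{2m,q}_{t_0}$ for some $q$, the matrices $R_1,R_2,\Gamma$ lie in
$\R^{m\times m}$, and $\Gamma$ is positive definite.
\end{definition}

\subsection{Control objective}

Let a reference signal $\yr\in\Lip(\Rp,\R^m)$ and a function $\phi$ in
\[
    \cG:=\big\{\phi\in\Lip(\Rp,\R)\ \big|\
    \textstyle\inf_{t\geq0}\phi(t)>0\big\}
\]
be given. The error $e=y-\yr$ is to satisfy $\phi(t)\Norm{e(t)}<1$ for all
$t\geq t_0$, by means of a bounded input that does not use $\dot y$. Note
that $1/\phi\in\Lip$ for every $\phi\in\cG$.

\section{Controller design}

The controller of \cite{DSB25}, with parameters $\hat\theta>0$ and
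$\xi^0\in\R^m$, is
\begin{equation}\label{eq:FC}
\boxed{
\begin{aligned}
    \dot\xi(t)&=-\xi(t)+u(t),\qquad \xi(t_0)=\xi^0,\\
    \theta(t)&=\xi(t)+\frac{e(t)}{1-\phi(t)^2\Norm{e(t)}^2},\\
    u(t)&=\frac{-\theta(t)}{\hat\theta^2-\Norm{\theta(t)}^2}.
\end{aligned}}
\end{equation}
Put $x=(y,\dot y)$. We regard $e$ and $\theta$ as functions of $(t,x,\xi)$
and define the relatively open set
\[
    \cE:=\big\{(t,x,\xi)\in\Rp\times\R^{3m}\ \big|\
    \phi(t)\Norm{e}<1,\ \Norm{\theta}<\hat\theta\big\}.
\]
With $z=(x,\xi)$, the closed loop~\eqref{eq:Sys},~\eqref{eq:FC} has the form
\begin{equation}\label{eq:Loop}
    \dot z(t)=F\big(t,z(t),\oT(x)(t)\big),
\end{equation}
where $F:\cE\times\R^q\to\R^{3m}$ is continuous. A \emph{solution} is a
continuous function $z:[0,\omega)\to\R^{3m}$, $\omega\in(t_0,\infty]$, which
equals $(y^0,\dot y^0,\xi^0)$ on $[0,t_0]$ and which, on $[t_0,\omega)$, is
locally absolutely continuous, has its graph in $\cE$, and
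satisfies~\eqref{eq:Loop} almost everywhere. The condition on the graph is
no restriction, see Remark~\ref{Rem:Graph}. A solution is \emph{maximal} if
no solution properly extends it.

We use two lemmas. The first is Peano's existence theorem
for~\eqref{eq:Loop}; compare \citet[Thm.~B.1]{IR09} and see the appendix.

\begin{lem}\label{Lem:Peano}
Let $\tau\geq t_0$ and $z^0\in\cC([0,\tau],\R^{3m})$ with
$(\tau,z^0(\tau))\in\cE$. Then $z^0$ has a continuous extension which, on
some interval $[\tau,\tau+h]$ with $h>0$, is absolutely continuous, has its
graph in $\cE$, and satisfies~\eqref{eq:Loop} almost everywhere.
\end{lem}

The second is the estimate for~\eqref{eq:Model}.

\begin{lem}\label{Lem:Key}
Let $c\geq0$, let $G\in\R^{m\times m}$ be positive definite, and let
$p:[t_0,\omega)\to\R^m$, $\omega\in(t_0,\infty]$, be locally absolutely
continuous with $c\Norm{p(t)}^2<1$ for all $t$. Set
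$\kappa:=1/(1-c\Norm{p}^2)$. Then
\[
    \dot p+\kappa Gp\in L^\infty
    \quad\Longrightarrow\quad p,\kappa\in\Lip.
\]
\end{lem}
\begin{pf}
Let $d:=\dot p+\kappa Gp$ and let $\gamma>0$ be a constant of positive
definiteness of $G$. The function $g(s):=s/(1-cs^2)$ is increasing and
unbounded on $\{s\geq0\mid cs^2<1\}$. Hence this set contains some
$\rho\geq\Norm{p(t_0)}$ with $\gamma g(\rho)\geq\SNorm{d}$. At almost every
time with $\Norm{p}\geq\rho$,
\[
    \langle p,\dot p\rangle
    \leq\Norm{p}\big(\SNorm{d}-\gamma g(\Norm{p})\big)\leq0.
\]
Thus $\max\{\Norm{p}^2-\rho^2,0\}^2$ is non-increasing. It vanishes at
$t_0$, so $\Norm{p}\leq\rho$ throughout. Therefore $p$ and $\kappa$ are
bounded, and then so are $\dot p=d-\kappa Gp$ and
$\dot\kappa=2c\kappa^2\langle p,\dot p\rangle$.\hfill$\Box$
\end{pf}

The following result contains \citet[Thm.~4]{DSB25}. There it is assumed
that $\yr\in W^{2,\infty}$, and (ii) asserts the boundedness of $u$. The
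weaker assumption on $\yr$ also appears in \cite{SB26}.

\begin{thm}\label{Thm:Main}
Let $(f,\Gamma,\oT,R_1,R_2)\in\cN^{m,2}$, $\phi\in\cG$,
$\yr\in\Lip(\Rp,\R^m)$ and $\hat\theta>0$. Let
$y^0\in\cC^1([0,t_0],\R^m)$ and $\xi^0\in\R^m$ be such that
$e^0:=y^0(t_0)-\yr(t_0)$ satisfies
\[
    \phi(t_0)\Norm{e^0}<1,\qquad
    \left\|\xi^0+\frac{e^0}{1-\phi(t_0)^2\Norm{e^0}^2}\right\|<\hat\theta.
\]
Then the closed loop~\eqref{eq:Sys},~\eqref{eq:FC} has a solution, and each
solution extends to a maximal one. For every maximal solution
$(x,\xi):[0,\omega)\to\R^{2m}\times\R^m$,
\begin{itemize}
\item[(i)] $\omega=\infty$;
\item[(ii)] $u$, $x$ and $\xi$ are bounded and Lipschitz on $[t_0,\infty)$;
\item[(iii)] there is $\eps\in(0,1)$ with $\phi(t)\Norm{e(t)}<\eps$ for all
$t\geq t_0$.
\end{itemize}
\end{thm}
\begin{pf}
\emph{Step 1}: We write the closed loop as a cascade. Let $(x,\xi)$ be any
solution on $[0,\omega)$. By the definition of $\cE$, the functions $e$, $y$
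and $\theta$ are bounded. The BIBO property gives one bound $c_1$ for the
images of all stopped functions of $x$. Since $f$ is continuous,
$f(\oT(x))\in L^\infty$. On $[t_0,\omega)$, define
\begin{equation}\label{eq:Coordinates}
\begin{aligned}
    \zeta&:=\dot y-(R_2+I)y-\Gamma\xi,& w&:=\phi e,\\
    k&:=\frac{1}{1-\Norm{w}^2},&
    \ell&:=\frac{1}{1-\hat\theta^{-2}\Norm{\theta}^2}.
\end{aligned}
\end{equation}
Then~\eqref{eq:FC} reads $\xi=\theta-ke$ and
$\dot\xi+\xi=u=-\hat\theta^{-2}\ell\theta$. Differentiating $\zeta$, $w$ and
$\theta$, we obtain almost everywhere
\begin{subequations}\label{eq:Cascade}
\begin{align}
    \dot\zeta+\zeta&=(R_1-R_2-I)y+f(\oT(x)),\label{eq:CascadeA}\\
    \dot w+k\Gamma w&=\phi\big(\zeta+(R_2+I)y+\Gamma\theta-\dyr\big)
        +\dot\phi e,\label{eq:CascadeB}\\
    \dot\theta+\hat\theta^{-2}\ell\theta&=\ddt(ke)+ke-\theta.
        \label{eq:CascadeC}
\end{align}
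\end{subequations}

\noindent
\emph{Step 2}: We apply Lemma~\ref{Lem:Key} to these equations in turn, with
$(c,G)=(0,I)$, $(1,\Gamma)$ and $(\hat\theta^{-2},\hat\theta^{-2}I)$.
\begin{itemize}
\item The right-hand side of~\eqref{eq:CascadeA} is in $L^\infty$, so
$\zeta\in\Lip$.
\item Hence that of~\eqref{eq:CascadeB} is in $L^\infty$, so $w,k\in\Lip$
and $ke=kw/\phi\in\Lip$.
\item Hence that of~\eqref{eq:CascadeC} is in $L^\infty$, so
$\theta,\ell\in\Lip$.
\end{itemize}
The boundedness of $k$ and $\ell$ means that
\begin{equation}\label{eq:Margins}
    \SNorm{\phi e}<1\quad\text{and}\quad\SNorm{\theta}<\hat\theta.
\end{equation}
Moreover, $u=-\hat\theta^{-2}\ell\theta$, $\xi=\theta-ke$, $y=w/\phi+\yr$
and $\dot y=\zeta+(R_2+I)y+\Gamma\xi$ lie in $\Lip$, as sums of products of
such functions. This proves (ii) and (iii) on $[t_0,\omega)$.

\noindent
\emph{Step 3}: We show existence and (i). The initial point lies in $\cE$,
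so Lemma~\ref{Lem:Peano} provides a solution. By Zorn's lemma, each solution
extends to a maximal one. If a solution has $\omega<\infty$, then, being
Lipschitz on $[t_0,\omega)$, it has a limit $z(\omega)$, and
$(\omega,z(\omega))\in\cE$ by~\eqref{eq:Margins}. Lemma~\ref{Lem:Peano} with
$\tau=\omega$ extends this solution, so it is not maximal.\hfill$\Box$
\end{pf}

\begin{rem}\label{Rem:Graph}
Suppose that a solution is only required to satisfy the
equations~\eqref{eq:Sys},~\eqref{eq:FC} almost everywhere, with no condition
on its graph. If the graph left $\cE$, there would be a first time
$\tau>t_0$ with $(\tau,z(\tau))\notin\cE$. Steps~1 and~2 apply on
$[t_0,\tau)$, and~\eqref{eq:Margins} gives $(\tau,z(\tau))\in\cE$. Hence,
under the assumptions of Theorem~\ref{Thm:Main}, the two notions of solution
agree.
\end{rem}

\section{Higher relative degree}\label{Sec:Higher}

The proof of Theorem~\ref{Thm:Main} is independent of this section. We now
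show that the same argument handles every order $r\geq2$. Let
$x=(y,\dots,y^{(r-1)})$ and consider
\begin{equation}\label{eq:SysR}
    y^{(r)}=\sum_{i=1}^{r}R_iy^{(i-1)}+f(\oT(x))+\Gamma u
\end{equation}
with $y|_{[0,t_0]}=y^0\in\cC^{r-1}([0,t_0],\R^m)$. Here
$R_i\in\R^{m\times m}$, $f$ is continuous, and $\Gamma$ is positive
definite. The operator $\oT$ satisfies Definition~\ref{Def:Operator} with
$\R^{rm}$ in place of $\R^{2m}$, where the premise of the BIBO property
still concerns $x_1$ only.

For $i=1,\dots,r-1$, choose $a_i,\vartheta_i,\hat\theta_i>0$ and
$\xi_i^0\in\R^m$. With $v_0:=e/(1-\phi^2\Norm{e}^2)$, the controller is
\begin{equation}\label{eq:FCR}
\boxed{
\begin{aligned}
    \dot\xi_i&=-a_i\xi_i+\xi_{i+1},\qquad \xi_i(t_0)=\xi_i^0,\\
    \theta_i&=\xi_i+v_{i-1},\qquad
    v_i=\frac{\vartheta_i\theta_i}{\hat\theta_i^2-\Norm{\theta_i}^2},\\
    u&=\xi_r=-v_{r-1}.
\end{aligned}}
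\end{equation}
Solutions are defined as before, with $\xi=(\xi_1,\dots,\xi_{r-1})$ and with
$\cE$ given by $\phi\Norm{e}<1$ and $\Norm{\theta_i}<\hat\theta_i$ for
$i=1,\dots,r-1$. The case $a_i=r-i$,
$\vartheta_1=\dots=\vartheta_{r-2}=1$ is the one treated in
\citet[Thm.~2]{SB26}. Here the filter poles $-a_i$ are arbitrary negative
numbers and may coincide.

\begin{thm}\label{Thm:Higher}
Under the assumptions of this section, let $\phi\in\cG$ and
$\yr\in\Lip(\Rp,\R^m)$. Suppose that $\phi(t_0)\Norm{e(t_0)}<1$ and
$\Norm{\theta_i(t_0)}<\hat\theta_i$ for $i=1,\dots,r-1$. Then all
conclusions of Theorem~\ref{Thm:Main} hold for the closed
loop~\eqref{eq:SysR},~\eqref{eq:FCR}.
\end{thm}
\begin{pf}
\emph{Step 1}: We write the closed loop as a cascade. Along any solution,
$e$, $y$, the $\theta_i$ and $f(\oT(x))$ are in $L^\infty$ as before. Start
from $P_r(s):=s^rI-\sum_{i=1}^rR_is^{i-1}$ and divide with remainder:
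\[
    P_{i+1}(s)=(s+a_i)P_i(s)+C_i,\qquad i=r-1,\dots,1.
\]
Each $C_i$ is a constant matrix, and $P_i$ has leading term $s^iI$. Set
$\zeta_i:=P_i(\ddt)y-\Gamma\xi_i$ for $i=1,\dots,r$, so that
$\zeta_r=f(\oT(x))$. Let $w,k$ be as in~\eqref{eq:Coordinates} and put
$\theta_r:=0$. Then, for $i=1,\dots,r-1$,
\begin{align*}
    \dot\zeta_i+a_i\zeta_i&=\zeta_{i+1}-C_iy,\\
    \dot w+k\Gamma w&=\phi\big(\zeta_1-P_1(0)y+\Gamma\theta_1-\dyr\big)
        +\dot\phi e,\\
    \dot\theta_i+v_i&=\dot v_{i-1}+a_i(v_{i-1}-\theta_i)+\theta_{i+1}.
\end{align*}

\noindent
\emph{Step 2}: We apply Lemma~\ref{Lem:Key} to these $2r-1$ equations. With
$(c,G)=(0,a_iI)$, it yields $\zeta_i\in\Lip$ successively for
$i=r-1,\dots,1$. With $(c,G)=(1,\Gamma)$, it yields $w,k\in\Lip$, hence
$y,v_0\in\Lip$. With
$(c,G)=(\hat\theta_i^{-2},\vartheta_i\hat\theta_i^{-2}I)$, it yields
$\theta_i,v_i\in\Lip$ successively for $i=1,\dots,r-1$. All gains $\kappa$
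are bounded, so $\SNorm{\phi e}<1$ and $\SNorm{\theta_i}<\hat\theta_i$.
Further, $u=-v_{r-1}$ and $\xi_i=\theta_i-v_{i-1}$ lie in $\Lip$. Finally,
$P_i(\ddt)y=\zeta_i+\Gamma\xi_i$ gives $y^{(i)}\in\Lip$ successively for
$i=1,\dots,r-1$.

\noindent
\emph{Step 3}: The closed loop again has the form~\eqref{eq:Loop}, and the
proof of Lemma~\ref{Lem:Peano} does not depend on the dimension. Existence
and $\omega=\infty$ therefore follow as in Step~3 of the proof of
Theorem~\ref{Thm:Main}.\hfill$\Box$
\end{pf}

\section{Conclusion}

For systems of class $\cN^{m,2}$, the funnel controller with input filter
produces a cascade of three equations of the form~\eqref{eq:Model}. Each of
them turns a bounded right-hand side into a bounded Lipschitz state and
gain. This one fact, together with local existence, proves the theorem of
\cite{DSB25}. Applied $2r-1$ times to the system~\eqref{eq:SysR}, it also
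proves the theorem of \cite{SB26}, for any choice of negative real filter
poles.

\begin{thebibliography}{99}

\bibitem[Bechlioulis and Rovithakis(2014)]{BeRo14}
Bechlioulis, C.P. and Rovithakis, G.A. (2014).
A low-complexity global approximation-free control scheme with prescribed
performance for unknown pure feedback systems.
\emph{Automatica}, 50(4), 1217--1226.

\bibitem[Berger et~al.(2021)]{BIR21}
Berger, T., Ilchmann, A., and Ryan, E.P. (2021).
Funnel control of nonlinear systems.
\emph{Math. Control Signals Syst.}, 33, 151--194.

\bibitem[Berger et~al.(2025)]{BIR25}
Berger, T., Ilchmann, A., and Ryan, E.P. (2025).
Funnel control -- a survey.
\emph{Annual Reviews in Control}, 60, 101024.

\bibitem[Berger et~al.(2018)]{BLR18}
Berger, T., L\^e, H.H., and Reis, T. (2018).
Funnel control for nonlinear systems with known strict relative degree.
\emph{Automatica}, 87, 345--357.

\bibitem[Berger and Reis(2018)]{BR18}
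Berger, T. and Reis, T. (2018).
The funnel pre-compensator.
\emph{Int. J. Robust Nonlinear Control}, 28(16), 4747--4771.

\bibitem[Chowdhury and Khalil(2019)]{CK19}
Chowdhury, D. and Khalil, H.K. (2019).
Funnel control for nonlinear systems with arbitrary relative degree using
high-gain observers.
\emph{Automatica}, 105, 107--116.

\bibitem[Dennst\"adt et~al.(2025)]{DSB25}
Dennst\"adt, D., Schaa, J., and Berger, T. (2025).
Funnel control with input filter for nonlinear systems of relative degree
two. arXiv:2512.17806.

\bibitem[Hastir and Reis(2026)]{HR26}
Hastir, A. and Reis, T. (2026).
Prescribed-performance position tracking for infinite-dimensional passive
systems. arXiv:2608.10940.

\bibitem[Ilchmann and Ryan(2009)]{IR09}
Ilchmann, A. and Ryan, E.P. (2009).
Performance funnels and tracking control.
\emph{Int. J. Control}, 82(10), 1828--1840.

\bibitem[Ilchmann et~al.(2002)]{IRS02}
Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002).
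Tracking with prescribed transient behaviour.
\emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.

\bibitem[Ilchmann et~al.(2007)]{IRT07}
Ilchmann, A., Ryan, E.P., and Townsend, P. (2007).
Tracking with prescribed transient behavior for nonlinear systems of known
relative degree.
\emph{SIAM J. Control Optim.}, 46(1), 210--230.

\bibitem[Lanza(2022)]{Lanza22}
Lanza, L. (2022).
Output feedback control with prescribed performance via funnel
pre-compensator.
\emph{Math. Control Signals Syst.}, 34(4), 715--758.

\bibitem[Schaa and Berger(2026)]{SB26}
Schaa, J. and Berger, T. (2026).
Funnel control with input filter for nonlinear systems of higher relative
degree. arXiv:2605.19777.

\end{thebibliography}

\appendix
\section{Local existence}

We prove Lemma~\ref{Lem:Peano} by the usual fixed point argument. Take
$\Delta,\delta$ from Definition~\ref{Def:Operator}(ii) for the $x$-component
of $z^0$. Choose $0<b<\min\{\Delta,\delta\}$ such that
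$[\tau,\tau+b]\times B\subset\cE$, where $B$ is the closed ball of radius
$b$ about $z^0(\tau)$. Let $S$ be the set of continuous functions
$z=(x,\xi)$ on $\Rp$ which extend $z^0$, take values in $B$ on
$[\tau,\infty)$, and are constant on $[\tau+b,\infty)$. This set is
non-empty and convex, and it is closed and bounded in the supremum norm.

By Definition~\ref{Def:Operator}(ii), the map
$z\mapsto\oT(x)|_{[\tau,\tau+b]}$ is Lipschitz from $S$ to $L^\infty$, so
its range is bounded. Hence there is $M\geq1$ with
$\Norm{F(t,z(t),\oT(x)(t))}\leq M$ for all $z\in S$ and almost all
$t\in[\tau,\tau+b]$. Put $h:=b/M$. Define $\Phi z:=z^0$ on $[0,\tau]$ and,
for $t\geq\tau$,
\[
    (\Phi z)(t):=z^0(\tau)+\int_\tau^{\min\{t,\tau+h\}}
    \!\!F\big(s,z(s),\oT(x)(s)\big)\,\mathrm{d}s.
\]
Then $\Phi$ maps $S$ into $S$. It is continuous because $F$ is uniformly
continuous on compact sets. All $\Phi z$ are $M$-Lipschitz on
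$[\tau,\tau+b]$, so $\Phi(S)$ is relatively compact by the
Arzel\`a--Ascoli theorem. By Schauder's theorem, a continuous self-map of a
non-empty closed convex subset of a Banach space has a fixed point if its
range is relatively compact. A fixed point of $\Phi$, restricted to
$[0,\tau+h]$, is the required extension.\hfill$\Box$

\end{document}
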